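# The Price of Guard Ranges: How Far Selective Hashing Can Be Improved

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective hashing answers $k$-NN queries by giving each of $n$ data points one radius, its *guard range*, and checking every point whose range contains the query. Under continuity assumptions on the density, the expected number of such points is $O(k)$. We study what radius selection can achieve without these assumptions.

We first give a rule that, in any metric space, uses $O(n/k)$ sample queries and matches any other rule up to a recall loss of $\varepsilon$ and a factor $O(1/\varepsilon)$ in this expected count. We then determine the optimal overhead, up to lower-order terms in the exponent, at any fixed recall when data and queries are drawn independently from the same Gaussian, for every covariance. For standard Gaussians in dimension $d\gg\log(n/k)$, density-based selection has overhead $(n/k)^{5/9+o(1)}$, and the best possible selection has overhead $(n/k)^{2/9+o(1)}$. For standard Gaussians with $n/k\to\infty$, constant overhead is possible exactly when $n/k\ge(\Omega(d))^{d/2}$.

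## 1. INTRODUCTION

Locality sensitive hashing (LSH) [5] searches within a fixed radius, whereas the radius needed by a $k$-NN query changes from one query to the next. Selective hashing, proposed by Gao, Jagadish, Ooi and Wang [7], moves the choice of radius from the query to the data. Each point is stored once, with a guard range reaching its $B$-th nearest neighbor, and a query consults all the indices. If the data and query densities vary slowly, then $B=O(k)$ gives high recall and a query lies in $O(k)$ guard ranges on average [7, Theorems 2 and 3].

This argument needs the neighbor relation to be nearly symmetric. High-dimensional data, however, contain *hubs*, points that are neighbors of far more than their share of queries [9, 10]. When symmetry fails, the fault could lie with the density-based choice of radii, or with guard ranges themselves. We show that each is responsible for a polynomial factor, and that only the first factor can be removed.

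Write $N=n/k$. The *overhead* of a selection rule is the expected number of guard ranges containing the query, divided by $k$. Our contributions are as follows.

- **A nearly optimal rule for every instance (Section 3).** We replace the constant $B$ by a multiple of one plus the point's hubness in a sample of queries. If any rule has recall $\rho$ and overhead $L$, then ours, with a suitable multiplier, has recall at least $\rho-\varepsilon$ and overhead $O(L/\varepsilon)$. This holds for every dataset and query distribution in every metric space.

- **Matching bounds for every Gaussian (Section 4).** Let data and queries be i.i.d. Gaussian, and fix a recall in $(0,1)$. The optimal overhead is $e^{\Gamma\pm O(1+\sqrt\Gamma)}$, and that of the density rule is $e^{\Lambda\pm O(1+\sqrt\Gamma)}$. Here $\Gamma\le\Lambda$ are explicit functions of $N$ and the covariance spectrum. The lower bound covers rules that know the distribution and see the whole dataset. For radii that depend only on a point's position, a cost of $e^{\Omega(\sqrt\Gamma)}$ remains even if expensive queries are abandoned.

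- **Exponents and thresholds (Section 5).** For standard Gaussians with $d\gg\log N$, the two overheads are $N^{2/9+o(1)}$ and $N^{5/9+o(1)}$. In particular, a query is typically only the $n^{5/9+o(1)}$-th nearest neighbor of its own nearest neighbor. Power-law spectra in such dimensions also force polynomial overhead.

Our lower bounds concern the number of in-range candidates, which is the constant $c_1$ of [7]. They do not contradict [7]; they show what its continuity assumptions exclude. They do not cover queries that skip indices, as in the optional pruning step of [7].

## 2. PRELIMINARIES

Let $P$ consist of $n>k$ points of a metric space. Ties among neighbors are broken by a fixed order.

**DEFINITION 1. (Selection Rule)** *A selection rule assigns to each $p\in P$ a ball $G_p$ centered at $p$. The ball may be open, closed, empty or the whole space. For an independently drawn query $q$,*

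$$\text{recall}=\tfrac1k\,\mathbb E\,|\{p\in k\mathrm{NN}(q):q\in G_p\}|,\qquad \text{overhead}=\tfrac1k\,\mathbb E\,|\{p\in P:q\in G_p\}|.$$

*Expectations include the randomness of the rule, and of $P$ when it is random.*

Without ties, a radius search at the true $k$-NN distance has overhead 1.

For the rest of this section, the data $p_1,\dots,p_n$ and the query are i.i.d. from a distribution $\mu$ under which every sphere has measure zero.

**DEFINITION 2. (OPT and DEN)** *$\mathrm{OPT}_\rho$ is the infimum of the overhead over all rules with recall at least $\rho$. The* density rule *with parameter $B\le n$ uses the closed ball reaching the $B$-th nearest other data point, or the whole space if $B=n$. $\mathrm{DEN}_\rho$ is its least overhead at recall at least $\rho$.*

The density rule is the rule of [7] with exact counts and unrounded radii. Clearly $\rho\le\mathrm{OPT}_\rho\le\mathrm{DEN}_\rho\le N$.

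Let $\nu$ be the law of the pair $(x,y)$, where $x$ is the query and $y$ is chosen uniformly from its $k$-NN. Let $\omega=N\cdot\mu\otimes\mu$. Write $u$ for the $\mu$-mass of the ball centered at $x$ that reaches $y$, and $v$ for the mass of the ball centered at $y$ that reaches $x$. For a given rule, put $\chi(x,y)=\frac1n\sum_i\Pr[x\in G_{p_i}\mid p_i=y]$.

**LEMMA 1.**

*(a) $\nu\le\omega$. For $z>0$, $\omega(Nu\le z)\le z$ and $\nu(Nu>z)\le1/z$.*

*(b) For every set $\mathcal G$ of pairs,*
$$\text{recall}\le\nu(\mathcal G^c)+\int_{\mathcal G}\chi\,d\omega,\qquad 1-\text{recall}\le\nu(\mathcal G^c)+\int_{\mathcal G}(1-\chi)\,d\omega .$$

*(c) The density rule has overhead $B/k$, and satisfies $\chi\le B/(nv)$ and $1-\chi\le nv/B$.*

PROOF. The measures $k\omega$ and $k\nu$ count, in expectation, all query–point pairs and all query–neighbor pairs. This gives $\nu\le\omega$. It also gives (b), by dropping the neighbor condition on $\mathcal G$.

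Under $\mu\otimes\mu$, $u$ is uniform on $[0,1]$. Under $\nu$, it is one of the $k$ smallest of $n$ uniform variables, so its mean is at most $1/N$. This proves (a).

For (c), exchangeability puts the query in a given range with probability $B/n$. Also $\chi=\Pr[\mathrm{Bin}(n-1,v)<B]$. Apply Markov's inequality to the $B$-th smallest of $n-1$ uniform variables, whose mean is $B/n$, and to the binomial. The case $B=n$ is trivial. □

We use two standard inequalities, each with an absolute constant $C$.

- *Berry–Esseen.* Consider a sum of independent variables with total variance $\sigma^2$, whose third absolute central moments add up to $\kappa_3$. Its distribution function is within $C\kappa_3/\sigma^3$ of that of the normal law with the same mean and variance.
- *Carbery–Wright* [3]. A nonzero polynomial $Q$ of degree at most two in independent Gaussians satisfies $\Pr[|Q|\le\delta\sqrt{\mathbb EQ^2}]\le C\sqrt\delta$.

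## 3. HUB-WEIGHTED SELECTION

The density rule spends the same number of checks on every point. We instead spend on each point in proportion to how often it is an answer.

> **Algorithm 1: INDEX**
> **Input:** dataset $P$, integer $M\ge1$, independent samples $Q_1,Q_2$ of $\ell$ i.i.d. queries each.
> For each $p\in P$:
> 1. Let $h_p$ be the number of queries in $Q_1$ that have $p$ among their $k$-NN.
> 2. Let $B_p=M(h_p+1)$.
> 3. Let $G_p$ be the open ball reaching the $B_p$-th nearest query of $Q_2$, or the whole space if $B_p>\ell$.

**THEOREM 1 (INSTANCE OPTIMALITY).** *Fix any dataset and query distribution. Algorithm 1 has overhead at most $M(1+N/\ell)$, which is at most $2M$ for $\ell\ge N$. If some rule has recall $\rho$ and overhead $L$, then Algorithm 1 has recall at least $\rho-L/M$.*

PROOF. Given $Q_1$, exchangeability puts a new query in $G_p$ with probability at most $B_p/(\ell+1)$. Since $\sum_pB_p=M(\ell k+n)$, the overhead bound follows.

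Run the competing rule independently of $Q_1,Q_2$, and condition on its ranges $G_p^*$. Let $c_p$ be the probability that a query lies in $G_p^*$, and let $\theta_p$ be the probability that $p$ is among its $k$-NN.

If $G_p^*$ contains fewer than $B_p$ queries of $Q_2$, then $G_p^*\subseteq G_p$. Since $h_p\sim\mathrm{Bin}(\ell,\theta_p)$, Markov's inequality gives, for $\theta_p>0$,

$$\Pr[G_p^*\not\subseteq G_p]\le\frac{\ell c_p}{M}\,\mathbb E\frac1{h_p+1}\le\frac{\ell c_p}{M(\ell+1)\theta_p}\le\frac{c_p}{M\theta_p}.$$

This event loses at most $\theta_p/k$ of recall. The expected total loss is therefore at most $\mathbb E\sum_pc_p/(Mk)=L/M$. □

**Actual hash tables.** The same argument covers LSH false positives. Suppose index $j$ of a finite family reports a stored point $p$ to a query $q$ with probability $\chi_j(p,q)$, nondecreasing in $j$. Let $\chi_0=0$ stand for not storing $p$. Define recall and overhead using these probabilities, and store $p$ in the largest $j$ with $\sum_{q\in Q_2}\chi_j(p,q)<B_p$.

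The recall proof is unchanged. For the cost, take $z\ge2B_p/\ell$ and apply the Chernoff bound to the first $j$ with $\mathbb E_q\chi_j(p,q)>z$. The check rate of $p$ exceeds $z$ with probability at most $e^{-\ell z/8}$, so its mean given $Q_1$ is at most $(2B_p+8)/\ell$. For $\ell\ge N$, the overhead is at most $4M+8$.

**No query sample.** In the i.i.d. setting of Section 2, with $n\ge\max(2k,8/\varepsilon)$, take $\ell=\lfloor\varepsilon n/8\rfloor$. Use $2\ell$ data points as $Q_1,Q_2$ and leave them unindexed. Removing them changes an expected fraction at most $\varepsilon/4$ of a query's neighbors. Apply Theorem 1 conditionally on the remaining points, with $M=\lceil2L/\varepsilon\rceil$. For $\varepsilon<\rho$, this gives recall at least $\rho-\varepsilon$ with overhead $O\big(\frac L\varepsilon(1+\frac1{\varepsilon k})\big)$.

The optimum is thus attainable up to a constant factor and a small loss in recall. We now compute it.

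## 4. ANALYSIS FOR GAUSSIAN DATA

Let data and query be i.i.d. Gaussian with covariance eigenvalues $\sigma_1^2,\dots,\sigma_d^2>0$. We use whitened coordinates, so $\mu$ is the standard Gaussian and the squared distance is $\sum_i\sigma_i^2(x_i-y_i)^2$. **No constant in this section depends on $d$, the spectrum, $n$ or $k$.**

### 4.1 Parameters

**DEFINITION 3. (Spectral Parameters)** *For $t>0$, let*
$$\beta_i=\frac{t\sigma_i^2}{1+t\sigma_i^2},\qquad \alpha(t)=\tfrac12\sum_i\big[-\ln(1-\beta_i)-\beta_i(1-\beta_i)\big].$$
*The function $\alpha$ increases from $0$ to $\infty$. Fix $t$ by $\alpha(t)=\ln N$, and put $s_i=1-\beta_i(1-\beta_i)\in[\frac34,1]$. Define*
$$D=\sum_i\beta_i^2,\qquad V=\sum_i\beta_i^2(1-\beta_i),\qquad H=\tfrac12\sum_i(s_i-1-\ln s_i),$$
$$\Lambda(\tau)=\tfrac12\sum_i\Big[\tau\beta_i(2-\beta_i)-\beta_i(1-\beta_i)-\ln(1-\beta_i+\tau\beta_i)-\frac{\tau\beta_is_i}{1-\beta_i+\tau\beta_i}\Big],$$
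$$\Lambda=\min_{0<\tau\le1}\Lambda(\tau),\qquad\Gamma=\Lambda-H.$$

Note that $V\le D\le\frac43\ln N$. Informally, a typical neighbor is $e^H$ times as popular as an average point, and it needs a range of mass $e^\Lambda/N$ to reach its query. The optimal overhead will be the ratio $e^{\Lambda-H}$.

**LEMMA 2.** *The minimizer $\tau_*$ satisfies $\Lambda'(\tau_*)=0$ and $1-\tau_*\le\min(\frac13,V/D)$. Moreover, $V/6\le\Gamma\le\Lambda\le V/2$.*

PROOF. Let $V_2=\sum_i\beta_i^2(1-\beta_i)^2\le V$. Direct calculation gives $\Lambda(1)=V/2$ and $\Lambda'(1)=V_2/2$. For $\tau\le1$, using $s_i\ge1-\beta_i$,

$$\Lambda''(\tau)=\tfrac12\sum_i\Big[\frac{\beta_i^2}{(1-\beta_i+\tau\beta_i)^2}+\frac{2s_i\beta_i^2(1-\beta_i)}{(1-\beta_i+\tau\beta_i)^3}\Big]\ge\max\Big(\frac D2,\frac{3V_2}2\Big).$$

This proves the claims about $\tau_*$, and gives $\Lambda\ge V/2-V_2/12$. Finally,
$$0\le s_i-1-\ln s_i\le\frac{(1-s_i)^2}{2s_i}\le\frac{\beta_i^2(1-\beta_i)}2,$$
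so $0\le H\le V/4$. □

### 4.2 Estimating the Mass of a Ball

Put $a_i=t\sigma_i^2=\beta_i/(1-\beta_i)$, and define

$$W(x,y)=\tfrac12\sum_ia_i(x_i-y_i)^2,\quad m(z,w)=\mu\{y:W(z,y)\le w\},\quad \bar w=\tfrac12\sum_i\beta_i(2-\beta_i).$$

Thus $u=m(x,W)$ and $v=m(y,W)$. For $\tau\in[\frac23,1]$, let $b_i=\tau\beta_i/(1-\beta_i+\tau\beta_i)$, which lies in $[\tau\beta_i,\beta_i]$. Then

$$Z_\tau(z):=\int e^{-\tau W(z,y)}d\mu(y)=\prod_i\sqrt{1-b_i}\;e^{-b_iz_i^2/2}.$$

The *$\tau$-tilt at $z$* is the law with density $e^{-\tau W(z,\cdot)}/Z_\tau(z)$ relative to $\mu$. Its coordinates are $b_iz_i+\sqrt{1-b_i}\,\zeta_i$, with $\zeta_i$ independent standard Gaussians. Under it,

$$\tau W=\tfrac12\sum_ib_i\big(\zeta_i-\sqrt{1-b_i}\,z_i\big)^2.\tag{1}$$

For $K\ge1$, call $z$ *$(\tau,K)$-regular* if $\sum_i\beta_i^2(1+|z_i|^3)\le KD$ and the mean of $W$ under this tilt is within $K\sqrt D$ of $\bar w$.

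**LEMMA 3.** *If $z$ is $(\tau,K)$-regular, $|w-\bar w|\le2K\sqrt D$, and $D$ is large enough in terms of $K$, then*
$$\ln m(z,w)=\ln Z_\tau(z)+\tau w-\tfrac12\ln D+O_K(1).$$

PROOF. With expectation under the tilt,
$$m(z,w)=Z_\tau(z)e^{\tau w}\,\mathbb E\big[e^{\tau(W-w)}\mathbf 1_{W\le w}\big].$$
By (1), $\tau W$ has variance $\sum_i[b_i^2/2+b_i^2(1-b_i)z_i^2]\in[2D/9,\,2KD]$. The third absolute central moments of its terms add up to $O(KD)$. The Berry–Esseen error is therefore $O_K(D^{-1/2})$.

Every unit interval then has probability $O_K(D^{-1/2})$, and a geometric sum bounds the expectation above by $O_K(D^{-1/2})$. Also, $\tau w$ is within $O_K(1)$ standard deviations of the mean. So for a large enough constant $r=r(K)$, the interval $[\tau w-r,\tau w]$ has probability at least $D^{-1/2}$. The expectation is thus at least $e^{-r}D^{-1/2}$. □

### 4.3 The Typical Neighbor Pair

Let $\pi$ be the law of $(x,y)$ when $x\sim\mu$ and $y$ is drawn from the $1$-tilt at $x$, so that $y_i=\beta_ix_i+\sqrt{1-\beta_i}\,\zeta_i$. Under $\pi$, the $y_i$ are independent centered Gaussians with variances $s_i$. Let $f$ be the density of $y$ relative to $\mu$. Then

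$$\mathbb E_\pi\ln f(y)=H,\qquad\mathrm{Var}_\pi\ln f(y)=\tfrac12\sum_i(1-s_i)^2\le V/2.\tag{2}$$

Define
$$w_0(x)=\bar w+\tfrac12\sum_i\beta_i(x_i^2-1)+\tfrac12\ln D,\qquad U=W(x,y)-w_0(x).$$
The equation $\alpha(t)=\ln N$ gives

$$NZ_1(x)=\sqrt D\,e^{-w_0(x)},\qquad d\omega=\sqrt D\,e^U\,d\pi.\tag{3}$$

Neighbor pairs will turn out to lie in the shell $|U|=O(1)$. Transferring estimates from $\pi$ to $\nu$ directly through (3) would lose a factor $\sqrt D$, which is not bounded by any function of $V$. The next lemma removes this loss.

Say that $\Phi(x,y)\ge0$ has *weight at most $\kappa$* if it is a countable sum $\sum_j\varphi_j(x)\psi_j(y)$ of complex functions with $\sum_j\|\varphi_j\|\|\psi_j\|\le\kappa$. Norms are in $L^2(\pi)$.

**LEMMA 4 (SMOOTHING).** *Let $D\ge8$ and let $\Phi$ have weight at most $\kappa$. Under the measure $\Phi\,d\pi$, the variable $U$ has a density $g$ that is $(3\kappa/D)$-Lipschitz. Consequently, for every $K$,*
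$$\int_{U\le K}\Phi\,d\omega\le e^K\sqrt{3\kappa\,\mathbb E_\pi\Phi}.\tag{4}$$

PROOF. We claim that for real $\xi$,
$$|\mathbb E_\pi[\varphi(x)\psi(y)e^{\mathrm i\xi U}]|\le\|\varphi\|\|\psi\|(1+\xi^2/2)^{-D/4}.\tag{5}$$
Let $y'$ be a copy of $y$, conditionally independent of $y$ given $x$. By Cauchy–Schwarz in $x$, the square of the left side is at most
$$\|\varphi\|^2\;\mathbb E\big[\psi(y)\overline{\psi(y')}\,e^{\mathrm i\xi(W(x,y)-W(x,y'))}\big].$$

The part of $W(x,y)-W(x,y')$ that depends on $x$ is $-\sum_ia_ix_i(y_i-y_i')$. Given $y$ and $y'$, the $x_i$ are independent Gaussians with variance
$$\frac{1-\beta_i}{1-\beta_i+2\beta_i^2}\ge\frac{1-\beta_i}2.$$
Integrating out $x$ bounds the last expectation by $\mathbb E[|\psi(y)\psi(y')|\,\Xi]$, where
$$\Xi=\exp\Big(-\tfrac14\xi^2\sum_ia_i^2(1-\beta_i)(y_i-y_i')^2\Big).$$
By symmetry in $y$ and $y'$, this is at most $\mathbb E[|\psi(y)|^2\,\Xi]$.

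A Gaussian $X$ of variance $\sigma^2$ and any mean satisfies $\mathbb Ee^{-cX^2}\le(1+2c\sigma^2)^{-1/2}$ for $c\ge0$. Given $x$ and $y$, the $y_i'$ are independent with variances $1-\beta_i$. Hence
$$\mathbb E[\Xi\mid x,y]\le\prod_i(1+\xi^2\beta_i^2/2)^{-1/2}\le(1+\xi^2/2)^{-D/2},$$
where the last step uses concavity of the logarithm. This proves (5).

Summing (5) over $j$ and applying Fourier inversion gives
$$|g'|\le\frac\kappa{2\pi}\int|\xi|(1+\xi^2/2)^{-D/4}d\xi\le\frac{3\kappa}D.$$
A nonnegative function on $\mathbb R$ with Lipschitz constant $L$ and integral $I$ is at most $\sqrt{LI}$. So $g\le\sqrt{3\kappa\,\mathbb E_\pi\Phi/D}$, and (4) follows from (3). □

**LEMMA 5 (TYPICAL PAIRS).** *For each $\varepsilon\in(0,1)$ there are constants $K,K_1,C,D_0$ such that the following holds whenever $D\ge D_0$. There is a set $\mathcal X$ on which $|w_0(x)-\bar w|\le K\sqrt D$, and a set*
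$$\mathcal G\subseteq\mathcal S:=\{(x,y):x\in\mathcal X,\ |U|\le K_1\},$$
*with $\nu(\mathcal G)\ge1-\varepsilon$ and $\omega(\mathcal S)\le C$. On $\mathcal G$, with $R=C(1+\sqrt V)$,*
$$|\ln(Nv)-\Lambda|\le R,\qquad|\ln f(y)-H|\le R.$$

PROOF. Put $\delta=\varepsilon/5$. By (1), the mean of $W$ under the $\tau$-tilt at $z$ is $\frac1{2\tau}\sum_ib_i(1+(1-b_i)z_i^2)$. Under $\pi$, this quantity has expectation $\bar w$ and variance $O(D)$ in two cases: $(\tau,z)=(1,x)$, and $(\tau,z)=(\tau_*,y)$. The second uses $\Lambda'(\tau_*)=0$. In both cases, $(\tau,K)$-regularity fails with probability $O(1/K)$.

*The shell.* Let $\mathcal X$ consist of the $(1,K)$-regular $x$ with $|w_0(x)-\bar w|\le K\sqrt D$. Choose $K$ so that $\mu(\mathcal X)\ge1-\delta$.

For $x\in\mathcal X$ and $|z|\le\sqrt D$, Lemma 3 and (3) give $\ln(Nm(x,w_0(x)+z))=z+O(1)$. Since $m(x,\cdot)$ is increasing, there is a constant $K_1\ge1$ such that $x\in\mathcal X$ and $\delta\le Nu\le1/\delta$ imply $|U|\le K_1$. Lemma 1(a) now gives $\nu(\mathcal S)\ge1-3\delta$. Taking $\Phi=1$ in (4) gives $\omega(\mathcal S)=O(1)$.

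*The neighbor.* Let $K'\ge K$. Discard pairs for which $y$ is not $(\tau_*,K')$-regular or $|\ln f(y)-H|>K'\sqrt V$. By the first paragraph and (2), this event has $\pi$-probability $O(1/K')$. Its indicator depends only on $y$, so it has weight at most 1. By (4), for large $K'$ it removes $\nu$-mass at most $\delta$ from $\mathcal S$.

*The reverse ball.* From now on, $b_i$ is taken at $\tau_*$. By the definitions,
$$\Lambda=\ln N+\mathbb E_\pi\ln Z_{\tau_*}(y)+\tau_*\bar w.$$
On the remaining pairs, Lemma 3 applied at $y$ therefore gives
$$\ln(Nv)=\Lambda+F-\tfrac12(1-\tau_*)\ln D+O(1),$$
where
$$F=\tfrac12\sum_i\big[\tau_*\beta_i(x_i^2-1)-b_i(y_i^2-s_i)\big].$$
By Lemma 2, $(1-\tau_*)\ln D\le(V/D)\ln D\le\sqrt V$.

It remains to bound $F$, which has mean zero under $\pi$. Up to an additive constant,
$$2F=\sum_i\tau_*\beta_i(x_i^2-y_i^2)-\sum_i(b_i-\tau_*\beta_i)y_i^2.$$
We have $\mathrm{Var}_\pi(x_i^2-y_i^2)=2+2s_i^2-4\beta_i^2\le8(1-\beta_i)$ and $0\le b_i-\tau_*\beta_i\le(1-\tau_*)\beta_i^2$. The two sums thus have variances at most $8V$ and $2V$, so $\mathbb E_\pi F^2\le5V$.

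Since $F$ is a function of $x$ plus a function of $y$, the function $1-\cos\theta F$ has weight at most 2. Its $\pi$-mean is at most $5\theta^2V/2$. Put $\theta_0=1/(K'\sqrt V)$ and use
$$\mathbf 1[|F|\ge2/\theta_0]\le\frac2{\theta_0}\int_0^{\theta_0}(1-\cos\theta F)\,d\theta.$$
Then (4) gives $\omega(\mathcal S\cap\{|F|\ge2K'\sqrt V\})=O(e^{K_1}/K')$, which is at most $\delta$ for large $K'$. Discard these pairs too, and let $\mathcal G$ be what remains. The constants are chosen in the order $K,K_1,K',D_0$. □

### 4.4 Cost Analysis

**THEOREM 2 (PRICE OF GUARD RANGES).** *For each $\rho\in(0,1)$ there is a constant $C_\rho$ such that, for i.i.d. data and query from any Gaussian and for all $n>k$,*
$$|\ln\mathrm{OPT}_\rho-\Gamma|\le C_\rho(1+\sqrt V),\qquad|\ln\mathrm{DEN}_\rho-\Lambda|\le C_\rho(1+\sqrt V).$$

PROOF. Apply Lemma 5 with $\varepsilon=\frac12\min(\rho,1-\rho)$. Suppose first that $D\ge D_0$.

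*Upper bound on OPT.* Give a point at $y$ the closed ball of mass $\min(1,e^{\Gamma+2R}f(y)/N)$. On $\mathcal G$ this mass is at least $v$, so the recall is at least $\nu(\mathcal G)\ge\rho$. Since $\int f\,d\mu=1$, the overhead is at most $e^{\Gamma+2R}$.

*Lower bound on OPT.* Take any rule with recall at least $\rho$. Call the range of a point at $y$ *large* if its mass is at least $e^{\Gamma-2R}f(y)/N$. Put
$$\psi(y)=\tfrac1n\sum_i\Pr[G_{p_i}\text{ is large}\mid p_i=y].$$
If $(x,y)\in\mathcal G$, a range centered at $y$ that contains $x$ has mass at least $v$, and is therefore large. So $\chi\le\psi$ on $\mathcal G$. Lemma 1(b) and (4) give
$$\rho/2\le\int_{\mathcal S}\psi\,d\omega\le e^{K_1}\sqrt{3\,\mathbb E_\pi\psi}.$$
The large ranges alone contribute overhead at least
$$e^{\Gamma-2R}\int\psi f\,d\mu=e^{\Gamma-2R}\,\mathbb E_\pi\psi=\Omega(e^{\Gamma-2R}).$$

*The density rule.* Lemma 1(b,c) and $\omega(\mathcal G)\le C$ give
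$$\text{recall}\le\varepsilon+C\frac Bk\,e^{R-\Lambda},\qquad1-\text{recall}\le\varepsilon+C\frac kB\,e^{R+\Lambda}.$$
These imply both bounds on $\mathrm{DEN}_\rho$. If the second inequality calls for $B>n$, take $B=n$.

*The case $D<D_0$.* Now $0\le\Gamma\le\Lambda=O(1)$, so it suffices to show $\mathrm{DEN}_\rho=O(1)$. Put $\delta=(1-\rho)/4$. For a value $t'\le t$ to be chosen, let $W',\bar w',Z',\pi'$ denote $W,\bar w,Z_1,\pi$ computed at $t'$. Put $z_0=-\alpha(t')-\bar w'$.

Under $\pi'$, the variables $W'-\bar w'$, $\ln Z'(x)-z_0$ and $\ln Z'(y)-z_0$ have means in $[0,D_0/2]$ and variances at most $2D_0$. So there is a constant $K$, independent of $t'$, and a set $\mathcal X'$ with $\mu(\mathcal X')\ge1-\delta$ on which
$$|\ln Z'(x)-z_0|\le K,\qquad\pi'\big(|W'-\bar w'|\le K\mid x\big)\ge\tfrac12.$$
For $x\in\mathcal X'$, the ball $\{y:W'\le\bar w'+K\}$ has mass at least $\frac12e^{-\alpha(t')-2K}$.

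Let $K_2=2K+\ln(4/\delta)$. If $\ln N\le K_2$, then $\mathrm{DEN}_\rho\le N=O(1)$. Otherwise choose $t'$ with $\alpha(t')=\ln N-K_2$, so that this ball has mass at least $2/(\delta N)$. Pairs with $x\in\mathcal X'$ and $Nu\le1/\delta$ then satisfy
$$W'\le\bar w'+K,\qquad d\omega/d\pi'=NZ'(x)e^{W'}\le e^{K_2+2K}.$$

By Chebyshev's inequality under $\pi'$, all but $\nu$-mass $\delta$ of these pairs have $\ln Z'(y)\le z_0+O(1)$. For those pairs, $Nv\le NZ'(y)e^{W'}=O(1)$. We have found a set of $\nu$-mass at least $1-3\delta$ and $\omega$-mass at most $1/\delta$ on which $Nv=O(1)$. By Lemma 1(b,c), some $B=O(k)$ achieves recall $\rho$. □

Applying Theorem 1 against a near-optimal rule of slightly higher recall shows that Algorithm 1, for a suitable $M$, also attains recall $\rho$ with overhead $e^{\Gamma+O(1+\sqrt V)}$.

### 4.5 Abandoning Expensive Queries

An expectation can be driven by rare queries, so one may try to give those up. Under *budget* $T\ge1$, a query lying in more than $Tk$ guard ranges is abandoned and contributes no recall. Call a rule *positional* if the radius of a point is a function of its position. This function may depend on the distribution, $n$ and $k$.

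**THEOREM 3 (BUDGETED QUERIES).** *Fix $\rho\in(0,1)$ in the setting of Theorem 2. A positional rule with recall $\rho$ needs budget $T\ge c_\rho e^{c_\rho\sqrt V}$, for a constant $c_\rho>0$. Conversely, one common radius achieves recall $\rho$ with $T=e^{O(1+\sqrt{\ln N})}$.*

PROOF. *Lower bound.* We may assume that $V$, and hence $D$, exceeds a large constant. Apply Lemma 5 with $\varepsilon=\rho/4$. Up to null sets, the range of $y$ is $\{x:W(x,y)\le w(y)\}$ for some $w(y)\in[0,\infty]$. Put
$$\mathrm{load}(x)=N\mu\{y:W(x,y)\le w(y)\}.$$

Given the query $x$ and one data point covering it, the binomial bound in the proof of Lemma 1(c) shows that the query survives with probability at most $T/\mathrm{load}(x)$. Let $A=\{x\in\mathcal X:\mathrm{load}(x)\le4CT/\rho\}$. Pairs of $\mathcal S$ with $x\notin A$ contribute at most $\rho/4$ to the recall. Therefore
$$\omega\{x\in A,\ |U|\le K_1,\ W\le w(y)\}\ge\rho/2.\tag{6}$$

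Let $\Delta=\eta\sqrt V$ for a small constant $\eta$. Since $V$ is large, $\Delta\ge K_1$. Put $I(x)=\lfloor w_0(x)/\Delta\rfloor$ and $J(y)=\lfloor w(y)/\Delta\rfloor$. Every pair in (6) has $J\ge I-1$.

We first show that few pairs have $|J-I|\le1$. Under $\pi$ and given $y$, the $x_i$ are independent Gaussians with means $\beta_iy_i/s_i$ and variances $(1-\beta_i)/s_i$. Hence
$$\mathrm{Var}(w_0(x)\mid y)\ge\sum_i\beta_i^2(1-\beta_i)\big[\tfrac12(1-\beta_i)+\beta_i^2y_i^2\big].$$
The right side has mean at least $5V/12$ and variance at most $2V$. It is thus at least $V/4$ except with probability $O(1/V)$. Carbery–Wright, applied given $y$, yields
$$\pi(|J-I|\le1)\le\pi(|w_0(x)-w(y)|\le2\Delta)=O(\sqrt\eta+1/V).$$
Splitting by the values of $I$ and $J-I$ and using Cauchy–Schwarz, the indicator of $|J-I|\le1$ has weight at most 3. By (4), for small $\eta$ and large $V$ these pairs account for at most $\rho/4$ in (6).

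The other pairs in (6) are counted by $\Phi=\mathbf 1[x\in A,\ J\ge I+2]$. On $\mathcal X$, the function $I$ takes $O(\sqrt D/\Delta)$ values. Splitting by them shows that $\Phi$ has weight $\kappa=O((\sqrt D/\Delta)^{1/2})$.

Let $g$ be the density of $U$ under $\Phi\,d\pi$. By (3), $g\ge c/\sqrt D$ somewhere in $[-K_1,K_1]$, where $c=\rho e^{-K_1}/4$. By Lemma 4, over a distance $2\Delta$ the function $g$ changes by at most $6\kappa\Delta/D=O(\sqrt\eta)/\sqrt D$. For small $\eta$, it follows that $g\ge c/(2\sqrt D)$ on $[\Delta-1,\Delta]$.

Every pair with $\Phi=1$ and $U\le\Delta$ satisfies $W\le w(y)$. Consequently
$$\frac{4CT}\rho\ge\int_A\mathrm{load}\,d\mu\ge\sqrt D\int_{\Delta-1}^{\Delta}e^zg(z)\,dz\ge\frac c2\,e^{\Delta-1}.$$

*Upper bound.* Apply Lemma 5 with $\varepsilon=(1-\rho)/2$. If $D\ge D_0$, the common threshold $w=\bar w+K\sqrt D+K_1$ covers all of $\mathcal S$. For $x\in\mathcal X$, (3) gives $\mathrm{load}(x)\le NZ_1(x)e^w=e^{O(\sqrt D)}$.

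Given a pair in $\mathcal S$, Markov's inequality bounds the probability of abandonment by $(1+\mathrm{load}(x))/T$. Since $\omega(\mathcal S)=O(1)$, a budget $T=e^{O(\sqrt D)}$ suffices, and $D\le\frac43\ln N$.

If $D<D_0$, argue in the same way with the threshold $W'\le\bar w'+K$ from the proof of Theorem 2. Its load on $\mathcal X'$ is $O(1)$. □

## 5. CONSEQUENCES FOR SPECIFIC SPECTRA

**COROLLARY 1.** *Fix $\rho\in(0,1)$ in the setting of Theorem 2. In (a)–(c), let $N\to\infty$.*

*(a) **High dimension.** If $\sum_i\sigma_i^4/\max_i\sigma_i^4\gg\ln N$, then*
$$\mathrm{OPT}_\rho=N^{2/9+o(1)},\qquad\mathrm{DEN}_\rho=N^{5/9+o(1)}.$$

*(b) **Standard Gaussian.** Here $V=\Theta(\min(\ln N,\,dN^{-2/d}))$. Hence $\mathrm{OPT}_\rho$ stays bounded if and only if $N\ge(cd)^{d/2}$ for some constant $c>0$.*

*(c) **Power law.** If $\sigma_i^2=i^{-\gamma}$ for a fixed $\gamma>\frac12$, and $d\gg\ln N$, then*
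$$N^{\frac1{6\gamma(\gamma+1)}-o(1)}\le\mathrm{OPT}_\rho\le\mathrm{DEN}_\rho\le N^{\frac1{2\gamma(\gamma+1)}+o(1)}.$$

*(d) **All data sizes.** Let $J$ be the largest number of eigenvalues in an interval $[a,2a]$. For every $k$,*
$$\Omega(J)-O(1)\le\sup_{n>k}\ln\mathrm{OPT}_\rho\le O(J).$$

*In (a) and (c), the least budget of a positional rule is $e^{\Theta(\sqrt{\ln N})}$.*

PROOF. (a) We have $\beta_i\ge\beta_{\max}\sigma_i^2/\sigma_{\max}^2$ and $D\le\frac43\ln N$, so $\beta_{\max}\to0$. Taylor expansion gives, uniformly in $\tau$,
$$\ln N\sim\tfrac34D,\qquad V\sim D,\qquad H\sim\tfrac14D,\qquad\Lambda(\tau)\sim\tfrac12\big(\tau+\tfrac32(1-\tau)^2\big)D.$$
The last expression is smallest at $\tau=\frac23$. Thus $\Lambda\sim\frac5{12}D\sim\frac59\ln N$ and $\Gamma\sim\frac16D\sim\frac29\ln N$.

(b) All $\beta_i$ equal one value $\beta$, with $1-\beta=N^{-2/d}e^{-\beta(1-\beta)}$. If $d\le\ln N$, then $\beta\ge1-e^{-2}$ and $V=\Theta(dN^{-2/d})$. If $d\ge\ln N$, then $1-\beta\ge e^{-9/4}$, so $V$ and $\ln N$ are both $\Theta(d\beta^2)$, while $dN^{-2/d}\ge e^{-2}\ln N$. By Lemma 2 and Theorem 2, $\mathrm{OPT}_\rho$ is bounded exactly when $V$ is.

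(c) Put $r=t^{1/\gamma}$ and $\beta(z)=1/(1+z^\gamma)$, so that $\beta_i=\beta(i/r)$. When $r\to\infty$ and $d/r\to\infty$, the Riemann sums $\alpha/r$, $D/r$ and $V/r$ converge to finite positive integrals $\alpha_\infty,D_\infty,V_\infty$ over $(0,\infty)$. Since $\alpha$ is increasing, the solution of $\alpha(t)=\ln N$ has $r\sim\ln N/\alpha_\infty$, which lies in this regime.

Integration by parts with $z\beta'(z)=-\gamma\beta(1-\beta)$ gives $D_\infty=2\gamma V_\infty$ and $\alpha_\infty=\gamma(D_\infty/2+V_\infty)$. Hence $V\sim\ln N/(\gamma(\gamma+1))$, and Lemma 2 and Theorem 2 apply.

(d) Since $\beta_i^2(1-\beta_i)\le\min(a_i^2,1/a_i)$, summing over dyadic intervals gives $V\le4J$ for all $t$. Conversely, some $t_0$ places $J$ of the $\beta_i$ in $[\frac12,\frac23]$, so $V\ge J/8$ at $t_0$.

Take $n=\lceil ke^{\alpha(t_0)}\rceil$, which raises $\alpha$ by at most $\ln2$. We have $dV/d\ln t\ge-V$ and $d\alpha/d\ln t=D/2+V\ge V$. So $V\ge J/8-\ln2$ at this $n$. Now apply Lemma 2 and Theorem 2.

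The final claim is Theorem 3 with $V=\Theta(\ln N)$. □

## 6. RELATED WORK

Guard ranges, the density rule and the count of in-range candidates are due to Gao et al. [7]. We know of no earlier lower bound for selection rules on Gaussian data. General reductions from approximate nearest neighbor search to radius search [8, 11] need no density assumption. They store points at several radii and choose indices adaptively, so they lie outside the model studied here.

Hubness was analyzed by Newman, Rinott and Tversky [9], and later by Radovanović et al. [10] and Angiulli [1]. Our $h_p$ is the $k$-occurrence count of [10], measured on a query sample. Xia et al. [12] observe experimentally that reverse neighbors can have very large forward rank.

The closest probabilistic result we know is by Chen [4]. For isotropic Gaussians with $d$ proportional to $\log n$, it determines the limiting norm of the nearest neighbor and its distance from the query. Theorem 2 gives the reverse rank and the optimum over all guard ranges, uniformly in the covariance, the dimension and the sample size.

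The closest counterpart of Algorithm 1 is query-aware replication [14], which uses sample queries and budgeted maximum coverage to place copies of points in the lists of a partition index. Because balls around one point are nested, our rule needs no optimization step and only $O(n/k)$ sample queries.

Lemma 3 follows the tilting method of Bahadur and Ranga Rao [2], which is standard for estimating the mass of a ball in lossy source coding [6, 13]. The proof of Lemma 4 uses the classical $TT^*$ argument and Schur test.

## 7. CONCLUSION

Weighting guard ranges by hubness is optimal on every instance, up to a constant factor and a small fixed loss in recall. On standard Gaussian data with $d\gg\log N$, it lowers the expected overhead from $N^{5/9+o(1)}$ to $N^{2/9+o(1)}$, and no choice of radii improves the exponent. For positional rules, abandoning expensive queries reduces the cost to $e^{\Theta(\sqrt{\ln N})}$, which is still unbounded. We leave open whether this last lower bound extends to rules that see the whole dataset, or to queries that choose which indices to consult.
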